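# Estimating a bivariate tail in relative error: an adaptive approach with optimal rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of joint exceedance probabilities from an i.i.d. bivariate sample with continuous margins, inside and beyond the range of the data. We construct a POT (Peaks-Over-Threshold) estimator that selects its own thresholds: one for each margin and one for each direction of the copula. For extreme value indices larger than −1/2, we prove a finite-sample oracle bound on its relative error, which holds simultaneously at all points where the bound is small. It covers asymptotic dependence and independence, and it requires no smoothness. Under polynomial second-order conditions we obtain the minimax rate in the region where the limiting copula approximation is valid, including directions that approach the axes. The estimator attains this rate up to constants for failure probabilities of order 1/log n or smaller. At a fixed confidence level, n is replaced by n/log log n, and we show that an adaptive estimator cannot in general avoid this loss.

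*Keywords:* Extreme Value Theory, Peaks Over Threshold method, tail dependence, threshold selection, minimax rate.

*MSC:* 62G32, 62H12, 62C20.

## 1. Introduction

The POT method estimates a small probability by fitting a generalized Pareto distribution (GPD) above a threshold and extrapolating (Balkema and de Haan, 1974; Pickands, 1975). In two dimensions the copula must be extrapolated as well.

Let $(X,Y)$ have distribution function $F$ and continuous margins $F_1,F_2$. Put $\bar F_j=1-F_j$. Let $S$ be the distribution function, on $[0,\infty)^2$, of $U=(\bar F_1(X),\bar F_2(Y))$. To a point $(x,y)$ we attach

$$u=(u_1,u_2)=(\bar F_1(x),\bar F_2(y)),\qquad t=|u|:=u_1\vee u_2,\qquad p=\mathbb P[X>x,Y>y]=S(u).$$

With $q(t)=S(t,t)$, the usual model for the joint tail is

$$\lim_{t\to0}S(tw)/q(t)=G(w),\qquad w\in(0,\infty)^2. \tag{1}$$

The limit $G$ is nondecreasing and homogeneous of some order $\theta\ge1$, with $G(1,1)=1$. We call any function with these properties a *tail function of order $\theta$*. Asymptotic dependence implies $\theta=1$, and $1/\theta$ is the coefficient of tail dependence of Ledford and Tawn (1997).

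Di Bernardino, Maume-Deschamps and Prieur (2013) combine (1) with marginal GPD fits to estimate $F$. Their main result (Theorems 6.1 and 6.2 of the preprint version) gives an error $o_{\mathbb P}(k_n^{-1/2})$ under asymptotic dependence and $o_{\mathbb P}((nq(k_n/n))^{-1/2})$ under asymptotic independence. Here $k_n=o(n^{2\alpha/(1+2\alpha)})$ for a second-order exponent $\alpha$. They assume Fréchet domains, second-order conditions and suitably chosen thresholds. The error is absolute, is evaluated at one point for each $n$, and is measured from a POT approximation of $F$. Since the empirical distribution function already has absolute error $O_{\mathbb P}(n^{-1/2})$, the benefit of extrapolation is better measured by the relative error.

The closest results on relative error concern failure sets of an essentially fixed shape. After de Haan and Sinha (1999), Draisma *et al.* (2004) proved consistency in both dependence regimes. Asymptotic normality was obtained by Müller (2008) under asymptotic independence, and by Drees and de Haan (2015) under asymptotic dependence with a continuous spectral density. In these works the tuning sequences must be matched to the unknown bias. For quadrants, a fixed shape means that $u_1$ and $u_2$ have the same order. Wadsworth and Tawn (2013) and de Valk (2016) reach other directions under different models, formulated on a logarithmic scale.

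For the dependence function alone, Lalancette *et al.* (2021) give limit theorems without smoothness. Goix *et al.* (2015) and Bücher *et al.* (2026) give finite-sample results for the stable tail dependence function, whose optimal rates are due to Drees and Huang (1998). Bladt (2026) selects a common threshold for a finite grid of directions. In one dimension, adaptive thresholds are studied by Grama and Spokoiny (2008), Carpentier and Kim (2015), Boucheron and Thomas (2015) and Lederer *et al.* (2025).

For marginal indices larger than $-1/2$, we obtain the following results.

- One data-driven estimator satisfies a finite-sample bound on its relative error for the true $p$, simultaneously at all points where this bound is small (Theorem 6.1). A bound for $F$ follows (Theorem 6.2).
- Under polynomial second-order conditions, the bound becomes an explicit rate wherever the approximation (1) is accurate to within a constant factor (Theorem 6.3). The rate depends on the direction through $g=G(u/t)$, which may tend to zero.
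- Every term of this rate is necessary (Theorem 6.4), and so is the iterated logarithm paid for adaptation (Proposition 6.1).

As far as we know, neither the minimax rate for out-of-sample joint probabilities nor an adaptive estimator attaining it was available, even for $u_1=u_2$. Unlike the works on failure sets, we consider only quadrants and their complements, and we derive no limit law.

Several ingredients are classical. Inflating a set until it contains data is the device of de Haan and Sinha (1999) and Ledford and Tawn (1997). Choosing a threshold by a uniform distance, and identifying a GPD from three quantiles, go back to Pickands (1975). Our rule along rays is the intersection of confidence intervals of Goldenshluger and Nemirovski (1997), a form of the method of Lepski (1990). The lower bounds use tail perturbations in the manner of Hall and Welsh (1984), Drees and Huang (1998), Novak (2014) and Carpentier and Kim (2015).

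Section 2 defines the approximation errors. Section 3 treats the dependence structure, and Section 4 constructs the tail estimator. Sections 5 and 6 contain the univariate and bivariate results, and Section 7 gives examples. All proofs are in the Appendix.

**Remark 1** We observe $n\ge2$ independent copies $(X_i,Y_i)$ of $(X,Y)$. The only input of the procedure is a confidence parameter $\ell\ge1$, for instance $\ell=3\log\log n$ for large $n$. We set

$$\delta=3\sqrt{\ell/n}.$$

For the analysis we fix $M\ge3$ and indices

$$-\tfrac12+\tfrac1M\le\gamma_1,\gamma_2\le M,\qquad 1\le\theta\le M. \tag{2}$$

A positive $\gamma_j$ corresponds to a heavy tail. The positive constants $c$ (small) and $C$ (large) may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ and $\asymp$ depend only on $M$. The estimator does not use $M$.

## 2. On the accuracy of the two-dimensional POT approximation

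Define

$$h_\gamma(s)=\int_0^se^{\gamma r}dr,\qquad W_\gamma(s)=1+\int_0^{s\vee0}(s-r)e^{-\gamma r}dr .$$

The function $W_\gamma$ is the usual cost of extrapolation (de Haan and Ferreira, 2006, Section 4.4). It grows like $s$, $s^2$ or $e^{-\gamma s}$ according as $\gamma>0$, $\gamma=0$ or $\gamma<0$.

With $Q_j(z)=F_j^{-1}(1-e^{-z})$, we measure the error of the marginal GPD approximation by

$$A_j(\tau)=\sup_{z\ge\log(1/\tau)}\ \inf_{\sigma>0}\ \sup_{0\le s\le2}\Big|\frac{Q_j(z+s)-Q_j(z)}{\sigma}-h_{\gamma_j}(s)\Big|.$$

The departures from homogeneity along the ray through $w$ and along the diagonal are

$$b(w,L)=\sup_{-2\le s\le L+2}\Big|\log\frac{S(e^sw)}{S(w)}-\theta s\Big|,\qquad B(\tau)=\sup_{0<t\le\tau}b((t,t),0).$$

We write $\beta(w)$ for the first supremum restricted to $|s|\le1$. An undefined logarithm counts as $+\infty$.

**Definition 2.1** Let $c_0=c_0(M)>0$ be a small constant, fixed in the proofs of Propositions 3.1 and 5.1. Levels $\tau_0,\tau_1,\tau_2\in(0,1)$ are *admissible* if

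$$\varepsilon_0:=\frac{\delta}{\sqrt{q(\tau_0)}}\le c_0,\qquad B(\tau_0)\le c_0\varepsilon_0,\qquad A_j(\tau_j)\le c_0\frac{\delta}{\sqrt{\tau_j}}\quad(j=1,2).$$

At an admissible level, the bias is thus smaller than the noise. If $F_j$ is in the domain of attraction with index $\gamma_j$ and (1) holds, then $A_j(\tau)$ and $B(\tau)$ tend to zero with $\tau$. In that case, when $\ell/n\to0$, admissible levels exist for large $n$, with $\varepsilon_0\to0$ and $\delta/\sqrt{\tau_j}\to0$. These levels appear only in the bounds.

## 3. Estimating the dependence structure

Let $N_{i1}$ and $N_{i2}$ be the ranks of $X_i$ and $Y_i$, with rank 1 for the largest value. Put

$$\widehat S(w)=\frac1n\sum_{i=1}^n1_{\{N_{i1}\le nw_1,\ N_{i2}\le nw_2\}}.$$

Take the largest $k\in\{1,\dots,n\}$ for which some $a>0$ and $\vartheta\ge1$ satisfy

$$\sup_{0<t\le k/n}\Big|\sqrt{\widehat S(t,t)}-\sqrt{at^\vartheta}\Big|\le9\delta, \tag{3}$$

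and let $\widehat\theta$ be a corresponding $\vartheta$. The value $k=1$ always qualifies. Here and below, the results hold for any choice among qualifying fits.

We compare square roots because the noise then has the same size at all probability levels. Let $S_n$ be the empirical distribution function of the $U_i=(\bar F_1(X_i),\bar F_2(Y_i))$. Call $w\in(0,\infty)^2$ *regular* if $S(e^{1/(2\theta)}w)\le2S(w)$.

**Lemma 3.1** *There is an event $\mathcal E$, with $\mathbb P[\mathcal E]\ge1-C(\log n)^2e^{-\ell}$, on which*

$$\big|\sqrt{S_n(w)}-\sqrt{S(w)}\big|\le\delta\quad\text{for every regular }w.$$

*The same bound holds when $S_n$ is defined with strict inequalities.*

The points $(v,1)$ and $(1,v)$ are always regular. Hence, on $\mathcal E$, the marginal empirical survival functions $\bar F_{j,n}$ and the ranks satisfy

$$\big|\sqrt{\bar F_{j,n}}-\sqrt{\bar F_j}\big|\le\delta,\qquad\big|\sqrt{N_{ij}/n}-\sqrt{U_{ij}}\big|\le\delta. \tag{4}$$

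**Proposition 3.1** *On $\mathcal E$ the following statements hold.*

*(i) Let $J$ be a segment of a ray from the origin. Suppose that $\beta\le1/20$ on $J$ and that $S\ge25\delta^2$ at its outer end. Then $|\sqrt{\widehat S}-\sqrt S|\le8\delta+\beta\sqrt S$ on $J$.*

*(ii) For every admissible $\tau_0$, we have $|\widehat\theta-\theta|\le C\varepsilon_0$.*

The constant 8 in (i) does not depend on $\theta$ or on the ray. This allows one rule to serve all directions and both dependence regimes.

## 4. Estimating the tails

### 4.1. The marginal tails

A *GPD tail* is a nonincreasing function $V:\mathbb R\to[0,\infty]$ such that $V(\mu+\sigma h_\gamma(z))=e^{-z}$ for all real $z$, where $\gamma,\mu\in\mathbb R$ and $\sigma>0$. This family is closed under multiplication by positive constants.

Let $\widehat x$ be the smallest observation $X_i$ for which some GPD tail $\widehat V$ satisfies

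$$\sup_{x\ge\widehat x}\Big|\sqrt{\widehat V(x)}-\sqrt{\bar F_{1,n}(x)}\Big|\le2\delta. \tag{5}$$

The largest observation always qualifies. Set $\widehat u_1(x)=\widehat V(x)$ for $x\ge\widehat x$, and $\widehat u_1(x)=\bar F_{1,n}(x)$ otherwise. Define $\widehat u_2(y)$ in the same way.

### 4.2. The bivariate tail

Fix $(x,y)$ and put $\widehat u=(\widehat u_1(x),\widehat u_2(y))$. Each inflation factor $e^s$, $s=0,1,2,\dots$, gives a nonempty compact interval of candidates for $p$:

$$I_s=\Big\{z\ge0:\ \Big|\sqrt{\widehat S(e^s\widehat u)}-\sqrt{ze^{\widehat\theta s}}\Big|\le9\delta\Big\}.$$

We intersect these intervals for as long as possible. That is, we choose $\widetilde p$ belonging to every nonempty set of the form $I_0\cap\dots\cap I_s$.

Let $\bar F_n$ be the empirical joint survival function. We define $\widehat p(x,y)$ as the point nearest to $\widetilde p$ in the interval

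$$\Big\{z\ge0:\ \big|\sqrt z-\sqrt{\bar F_n(x,y)}\big|\le\delta\Big\}. \tag{6}$$

The estimator of the distribution function is

$$\boxed{\ \widehat F(x,y)=1-\widehat u_1(x)-\widehat u_2(y)+\widehat p(x,y).\ }$$

**Remark 2** The numerical tolerances are chosen for the proofs and are conservative. We do not study their calibration in small samples.

## 5. Error bounds in the univariate case

For an admissible $\tau_j$, define the continuous nonincreasing function

$$r_j(v)=\frac{\delta}{\sqrt{v\vee\tau_j}}\,W_{\gamma_j}\Big(\log\frac{\tau_j}{v}\Big),\qquad 0<v\le1.$$

Apart from the factor $\sqrt\ell$, this is the classical rate of a GPD fit to $n\tau_j$ excesses. We need it in the following simultaneous form.

**Proposition 5.1** *On $\mathcal E$, for every admissible $\tau_j$ and every $v$ with $r_j(v)\le c$,*

$$\widehat u_j(x)\le ve^{Cr_j(v)}\ \text{ if }\bar F_j(x)\le v,\qquad \widehat u_j(x)\ge ve^{-Cr_j(v)}\ \text{ if }\bar F_j(x)=v.$$

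## 6. Error bounds in the bivariate case

### 6.1. An oracle inequality

For admissible levels and $L\ge0$, put

$$E(u,L)=r_1(u_1)+r_2(u_2)+\varepsilon_0L+b(u,L)+\frac{\delta}{\sqrt{pe^{\theta L}}}.$$

The first three terms come from estimating the margins and $\theta$. The last two are the bias and the noise of the count obtained after inflating $u$ by $e^L$.

**Theorem 6.1** *Let $F$ have continuous margins, and let the indices satisfy (2). On the event $\mathcal E$, of probability at least $1-C(\log n)^2e^{-\ell}$,*

$$\Big|\log\frac{\widehat p(x,y)}{p}\Big|\le C\min\Big\{E(u,L),\ \frac{\delta}{\sqrt p}\Big\} \tag{7}$$

*simultaneously for all admissible levels, all $(x,y)$ and all $L\ge0$ such that $E(u,L)\le c$. For each such $(x,y)$, we also have $\widehat p(x',y')\le Cp$ whenever $x'\ge x$ and $y'\ge y$.*

No dependence regime, derivative or second-order condition is assumed. For a tail function $G$ of order $\theta$, let

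$$D(\tau)=\sup_{0<t\le\tau}\ \sup_{w\in(0,1]^2}\big|S(tw)/q(t)-G(w)\big|$$

be the uniform error in (1).

**Theorem 6.2** *(i) If $F$ has continuous margins and $\ell\le n$, then $\sup_{\mathbb R^2}|\widehat F-F|=O_{\mathbb P}(\sqrt{\ell/n})$.*

*(ii) Assume (2), and take admissible levels with $D(e^2\tau_0)\le\varepsilon_0$. On $\mathcal E$,*

$$\frac{|\widehat F(x,y)-F(x,y)|}{1-F(x,y)}\le C\Big\{r_1(t)+r_2(t)+\frac{q(t)}t\,\varepsilon_0\log\frac{e\tau_0}{t}\Big\}$$

*for all $(x,y)$ such that $0<t\le\tau_0$ and $r_1(t)+r_2(t)+\varepsilon_0\log(e\tau_0/t)\le c$, whatever the ratio $u_1/u_2$.*

With $\ell=3\log\log n$, part (i) gives our estimator both rates of Di Bernardino *et al.* (2013), uniformly and with respect to $F$ itself. This part is simply inherited from the empirical distribution function. The gain from extrapolation is expressed by (7) and part (ii).

### 6.2. Rates under second-order conditions

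Fix $\rho_0,\rho_1,\rho_2\in[1/M,M]$, $\kappa\in[0,1]$ and $K\ge2$. Let $\mathcal P=\mathcal P(\rho_0,\rho_1,\rho_2,\kappa,K)$ be the class of distributions with continuous margins for which there are indices satisfying (2), a number $a\in[1/K,K]$ and a tail function $G$ of order $\theta$ such that

$$A_j(\tau)\le K\tau^{\rho_j},\qquad\Big|\frac{S(w)}{aG(w)}-1\Big|\le\frac{K|w|^{\rho_0}}{G(w/|w|)^{\kappa}} \tag{8}$$

for $j=1,2$, $0<\tau\le1/K$ and $w\in(0,1/K]^2$.

For $\kappa=1$, the second condition reads $|S-aG|\le aK|w|^{\theta+\rho_0}$. This is the customary additive bound, a polynomial counterpart of the condition in Draisma *et al.* (2004). For $\kappa=0$ it is a bound on the relative error.

Put $g=G(u/t)\in(0,1]$ and

$$\tau_j^*=\delta^{2/(2\rho_j+1)},\qquad\tau^*(g)=(\delta^2g^{2\kappa-1})^{1/(2\rho_0+\theta)}.$$

The rate is $R=R_F(x,y)=R_1+R_2+R_3+R_4$, where

$$R_j=\frac{\delta\,W_{\gamma_j}(\log(\tau_j^*/u_j))}{\sqrt{u_j\vee\tau_j^*}}\quad(j=1,2),\qquad R_4=\delta^{\frac{2\rho_0}{2\rho_0+\theta}}\log_+\frac{\tau^*(1)}t,$$

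$$R_3=\frac{\delta}{\sqrt{g\,(t\vee\tau^*(g))^\theta}}=\min\Big\{\frac{\delta}{\sqrt{gt^\theta}},\ \Big(\frac{\delta^2}{g^{1+\kappa\theta/\rho_0}}\Big)^{\frac{\rho_0}{2\rho_0+\theta}}\Big\}. \tag{9}$$

**Theorem 6.3** *There are $c,C$, depending only on $M$ and $K$, such that for every $F\in\mathcal P$, with probability at least $1-C(\log n)^2e^{-\ell}$,*

$$|\log(\widehat p(x,y)/p)|\le C\,R_F(x,y)$$

*simultaneously for all $(x,y)$ with $u_1u_2>0$, $t\le cg^{\kappa/\rho_0}$ and $R_F(x,y)\le c$.*

The restriction $t\le cg^{\kappa/\rho_0}$ describes the region where (8) guarantees $p\asymp gt^\theta$. As $g\to0$, the level $\tau^*(g)$ increases if $\kappa<1/2$ and decreases if $\kappa>1/2$. The estimator adapts to both situations.

### 6.3. Optimality

Write $d=(u_1\wedge u_2)/t$. We consider triples $(u_1,u_2,g)\in(0,1]^3$ satisfying

$$t\le g^{\kappa/\rho_0}/8,\qquad d^\theta\le g,\qquad g^{1+\kappa(\theta-1)/\rho_0}\le d. \tag{10}$$

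Up to constants, this covers every configuration in Theorem 6.3. Indeed, the second inequality follows from the monotonicity of $G$. The third follows, up to a constant, by combining (8) with $S(w)\le w_1\wedge w_2$ at $w=cg^{\kappa/\rho_0}u/t$.

**Theorem 6.4** *Let $K\ge C$ and $\delta\le c$. Take indices satisfying (2) and not exceeding $M-1$, and a triple satisfying (10). There are a point $(x,y)$ and distributions $F^0,F^1\in\mathcal P$ with the following properties. The indices of $F^0$ are the given ones. Under both distributions, the values of $u_1,u_2,g$ at $(x,y)$ are within a factor $C$ of the given ones. Every estimator $\check p\ge0$ satisfies*

$$\max_{F\in\{F^0,F^1\}}\mathbb P_F\Big[\,|\log(\check p/p)|\ge c\min\{1,R_F(x,y)\}\Big]\ge\tfrac14e^{-\ell/4}.$$

For $\ell\ge3\log\log n$ and large $n$, the failure probability in Theorem 6.3 is smaller than $\frac14e^{-\ell/4}$. At that confidence level, no estimator improves on $\widehat p$ over $\mathcal P$ by more than a constant factor. This remains so if the estimator knows the class and aims at a single point.

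At a fixed confidence level, the lower bound involves $n$ and the upper bound involves $n/\log\log n$. As Carpentier and Kim (2015) found for the tail index, this loss cannot be removed when the second-order exponent is unknown.

**Proposition 6.1** *Let $K\ge C$, $\kappa\in[0,1]$ and $\ell=3\log\log n$. For any sequence of estimators $\check p_n$ of $p$ at $x=y=n-1$, there are $\rho_{0,n}\in[1,2]$ and $F^{(n)}\in\mathcal P(\rho_{0,n},3,3,\kappa,K)$, with $u_1=u_2=1/n$, such that*

$$\mathbb P_{F^{(n)}}\big[\,|\log(\check p_n/p)|\ge cR_{F^{(n)}}(x,y)\big]\longrightarrow1.$$

## 7. Illustrations

Fix $F\in\mathcal P$ with $\gamma_1,\gamma_2\ge0$, and let $\ell=3\log\log n$. Consider points with $t\le cg^{\kappa/\rho_0}$ whose marginal probabilities exceed some fixed negative power of $n$. Then $R_1$, $R_2$ and $R_4$ tend to zero. By Theorem 6.3, $\widehat p/p\to1$ in probability, uniformly over such points with

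$$g\ge g_n\gg(\ell/n)^{\rho_0/(\rho_0+\kappa\theta)}.$$

For out-of-sample points, meaning $ngt^\theta=O(1)$, Theorem 6.4 with $\ell=1$ shows that this exponent cannot be improved over $\mathcal P$. By comparison, an estimator of $G$ with uniform error $n^{-\rho_0/(2\rho_0+\theta)}$ guarantees relative accuracy only when $g\gg n^{-\rho_0/(2\rho_0+\theta)}$.

**Extreme value copulas with asymptotic dependence.** Let $l$ be the stable tail dependence function, $\Lambda(w)=w_1+w_2-l(w)$ and $\lambda=\Lambda(1,1)>0$. Then

$$S(w)=w_1w_2+(1-w_1)(1-w_2)\big(e^{\Lambda(-\log(1-w_1),-\log(1-w_2))}-1\big).$$

Since $\lambda(w_1\wedge w_2)\le\Lambda(w)\le w_1\wedge w_2$, we get $S(w)=\Lambda(w)(1+O(|w|/\lambda))$. Thus $\theta=\rho_0=1$, $\kappa=0$, and $g$ has the order of $d$. The term $R_3$ is at most of order $(\ell/(nd))^{1/3}$. Consistency extends to $d\gg\ell/n$, whereas the uniform bound on $G$ stops at $d\gg n^{-1/3}$.

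**Copulas with a positive Lipschitz density near $(1,1)$.** These include the Frank copulas and the Clayton copulas with positive parameter. Here $S(w)$ equals $aw_1w_2$ up to a relative error of order $|w|$. Hence $\theta=2$, $\rho_0=1$, $\kappa=0$ and $g=d$. The term $R_3$ is at most of order $(\ell/(nd))^{1/4}$, and consistency again extends to $d\gg\ell/n$.

**Gaussian copulas with correlation $\varrho$, $0<|\varrho|<1$.** The function $q$ contains a logarithmic factor, so (8) fails. The bounds of Section 6.1 still apply, but we make no optimality claim for them.

## Appendix: proofs and auxiliary results

Write $W=W_\gamma$ and $\Omega(s)=e^{\gamma s}W(s)$. For $s\ge0$ we have $\Omega(s)=e^{\gamma s}+\int_0^sre^{\gamma r}dr$. For $s,r\ge0$,

$$1+s\le CW(s),\qquad1+h_\gamma(s)\le C\Omega(s),\qquad W(s+r)\le Ce^{r/2}W(s). \tag{11}$$

The first two inequalities follow by splitting the integrals at 1. The second says that $e^{-\gamma s}+W'(s)\le CW(s)$. The third then follows from $W(s+r)=W(s)+rW'(s)+e^{-\gamma s}(W(r)-1)$ and $W(r)\le4e^{r/2}$.

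*Proof* [**Lemma 3.1**]**:**

We use a standard Poissonization argument (see Cairoli, 1970; Einmahl, 1987). Fix $w^+\in(0,1]^2$ and put $m=nS(w^+)$. Let $Z(w)$ be the centered count in $[0,w]$ of a Poisson process with mean measure $n\,dS$. Doob's $L^2$ inequality, applied to $e^{\lambda Z/2}$ in each coordinate, gives

$$\mathbb E\sup_{w\le w^+}e^{\lambda Z(w)}\le16\exp\{m(e^\lambda-1-\lambda)\},\qquad\lambda\in\mathbb R.$$

By the Chernoff bound, each of $\sup Z$ and $\sup(-Z)$ exceeds $\sqrt{2m\ell}+\ell/3$ with probability at most $16e^{-\ell}$. These events are monotone in the number of points, and $n$ is a median of the Poisson law with mean $n$. Therefore, except with probability $64e^{-\ell}$,

$$\sup_{w\le w^+}|S_n(w)-S(w)|\le\sqrt{2S(w^+)\ell/n}+\ell/(3n). \tag{12}$$

By the continuity of $S$, (12) also covers counts with strict inequalities.

Let $\mathcal E$ be the event that there are no ties and that (12) holds whenever both coordinates of $w^+$ belong to $\{e^{-i/(2\theta)}:0\le i\le\lceil2\theta\log n\rceil\}$. A union bound gives the stated probability.

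Let $w$ be regular. We may truncate its coordinates at 1. The smallest grid point $w^+\ge w$ satisfies $S(w^+)\le2S(w)\vee n^{-1}$. With $\nu=\delta/3$, we obtain

$$|S_n(w)-S(w)|\le2\nu\big(\sqrt{S(w)}\vee\nu\big)+\nu^2/3.$$

If $\sqrt{S(w)}\ge\nu$, divide by $\sqrt{S(w)}$ to conclude. Otherwise both square roots are at most $2\nu$. □

*Proof* [**Proposition 3.1**]**:**

(i) First let $w\in J$ satisfy $S(w)\ge25\delta^2$, and put $\zeta=\delta/\sqrt{w_1\wedge w_2}$. Since the margins of $S$ are uniform,

$$w_1\wedge w_2\ge e^{-1}S(ew)\ge e^{\theta-1-\beta(w)}S(w).$$

As $\theta e^{(1-\theta)/2}\le2e^{-1/2}$, it follows that $\theta\zeta\le\frac54\delta/\sqrt{S(w)}\le\frac14$. By (4),

$$S_n((1-\zeta)^2w)\le\widehat S(w)\le S_n((1+\zeta)^2w).$$

Both arguments are regular, because $2\log(1\pm\zeta)\in[-1,\frac12]$ and $e^{1/2+1/10}<2$. Hence

$$e^{-\beta/2}(1-\zeta)^\theta\sqrt S-\delta\le\sqrt{\widehat S}\le e^{\beta/2}(1+\zeta)^\theta\sqrt S+\delta$$

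at $w$. Using $(1-\zeta)^\theta\ge1-\theta\zeta$ and $(1+\zeta)^\theta\le1+\frac65\theta\zeta$, we get $|\sqrt{\widehat S}-\sqrt S|\le\frac52\delta+\beta\sqrt S$.

If $S(w)<25\delta^2$, compare with a point further out on $J$ where $S=25\delta^2$. Monotonicity shows that both square roots at $w$ are at most $8\delta$.

(ii) Put $\pi(t)=q(\tau_0)(t/\tau_0)^\theta$. Iterating the definition of $B$ gives $|\log(q(t)/\pi(t))|\le(1+s)B(\tau_0)$ at $t=e^{-s}\tau_0$, $s\ge0$. Consequently

$$\sup_{t\le\tau_0}\big|\sqrt{q(t)}-\sqrt{\pi(t)}\big|\le CB(\tau_0)\sqrt{q(\tau_0)}\le Cc_0\delta.$$

Combine this with (i) on the diagonal. For small $c_0$, the function $\pi$ satisfies (3) with $k=\lfloor n\tau_0\rfloor\ge n\tau_0/2$. The selected $k$ is at least as large. So the selected fit satisfies

$$\Big|\sqrt{\widehat at^{\widehat\theta}}-\sqrt{\pi(t)}\Big|\le18\delta\le C\varepsilon_0\sqrt{\pi(t)}$$

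at $t=\tau_0/e$ and $t=\tau_0/e^2$. Take logarithms and subtract. □

*Proof* [**Proposition 5.1**]**:**

We drop the index $j$. By (4) and (5),

$$\big|\sqrt{\widehat u}-\sqrt{\bar F}\big|\le3\delta\quad\text{on }\mathbb R. \tag{13}$$

This settles the case $v\ge e^{-2}\tau$. Assume $v<e^{-2}\tau$, so that $\varepsilon:=\delta/\sqrt\tau\le r(v)\le c$. Put $a=2c_0\varepsilon$ and $z_0=\log(1/\tau)$.

*Step 1: approximation of the quantile function.* For each integer $i\ge0$, choose a scale $\sigma_i$ giving an error at most $a$ in the definition of $A$ at $z_0+i$. After an affine change of variable, $Q(z_0)=0$ and $\sigma_0=1$. Write $Q_0(s)=Q(z_0+s)$.

The increment $Q_0(i+2)-Q_0(i+1)$ equals both $\sigma_i(e^\gamma h_\gamma(1)+O(a))$ and $\sigma_{i+1}(h_\gamma(1)+O(a))$. Thus $\sigma_i=e^{i(\gamma+O(a))}$. Summing increments yields

$$|Q_0(s)-h_\gamma(s)|\le Ca\sum_{0\le i\le s}(1+i)e^{\gamma i}\le Ca\,\Omega(s),\qquad0\le s\le1/a. \tag{14}$$

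*Step 2: inversion.* Let $V$ be a GPD tail, written as $V(H(s))=\tau e^{-s}$ with $H=\mu+\sigma h_{\gamma'}$. Suppose that $|H-h_\gamma|\le a'\Omega$ on $[-1,1/a']$, where $a'\ge a$. We claim that

$$|\log(V(x)/\bar F(x))|\le Ca'W(s)\quad\text{if }\bar F(x)=\tau e^{-s},\ s\ge0,\ a'W(s)\le c', \tag{15}$$

for a small $c'=c'(M)$. Indeed, $Q_0(s)\le x\le Q_0(s+)$, and $s+1\le1/a'$ by (11). So (14) gives $|x-h_\gamma(s)|\le Ca'\Omega(s)$. For $\eta=C'a'W(s)\le1$ we have

$$|h_\gamma(s\pm\eta)-h_\gamma(s)|\ge cC'a'\Omega(s),\qquad\Omega(s\pm\eta)\le C\Omega(s).$$

If $C'$ is large enough, then $H(s-\eta)\le x\le H(s+\eta)$. This proves (15).

*Step 3: the selected threshold.* Let $V^*$ correspond to $H=h_\gamma$, and define $s^*$ by $aW(s^*)=c'$. Take $x\ge0$ and write $\bar F(x)=\tau e^{-s}$ with $s\in[0,\infty]$. If $s\le s^*$, then (15) and (11) give

$$\big|\sqrt{V^*(x)}-\sqrt{\bar F(x)}\big|\le Ca\sqrt\tau\,e^{-s/2}W(s)\le Ca\sqrt\tau.$$

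If $s>s^*$, monotonicity bounds both square roots by $C\sqrt\tau e^{-s^*/2}\le Ca\sqrt\tau$. Since $a\sqrt\tau=2c_0\delta$, these bounds are at most $\delta$ for small $c_0$.

Thus $V^*$ satisfies the inequality in (5) on $[0,\infty)$. By (4) and $\varepsilon\le c$, the interval $(0,Q_0(1)]$ contains an observation. Hence $\widehat x\le Q_0(1)$.

*Step 4: the selected fit.* Let $H=\mu+\sigma h_{\gamma'}$ now correspond to $\widehat V$. By (13), $\widehat V(Q_0(i))=\tau e^{-s_i}$ with $s_i=i+O(\varepsilon)$ for $i=1,2,3$. By (14), $H(s_i)=h_\gamma(s_i)+O(\varepsilon)$. The function

$$\Phi(\xi)=\log\int_{s_2}^{s_3}e^{\xi r}dr-\log\int_{s_1}^{s_2}e^{\xi r}dr$$

therefore satisfies $\Phi(\gamma')=\Phi(\gamma)+O(\varepsilon)$. Its derivative is the difference of two tilted means on adjacent intervals. It is positive everywhere and at least $c$ on $[\gamma-1,\gamma+1]$. It follows that $\gamma'=\gamma+O(\varepsilon)$, and then that $\sigma=1+O(\varepsilon)$ and $\mu=O(\varepsilon)$.

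By (11), $|H-h_\gamma|\le C\varepsilon\Omega$ on $[-1,1/\varepsilon]$. Now (15), with $a'=C\varepsilon$, proves both inequalities when $\bar F(x)=v$. The monotonicity of $\widehat V$ covers the case $\bar F(x)<v$. □

*Proof* [**Theorem 6.1**]**:**

Write $E=E(u,L)$ and $\pi_s=pe^{\theta s}$. By Proposition 3.1(ii), $|\widehat\theta-\theta|L\le CE$.

We first record a property of the selection rule. Let $\widehat u'$ and $\widetilde p'$ be computed at any point $(x',y')$. Suppose that $z\ge0$ and $\Gamma\ge E$ satisfy

$$\Big|\sqrt{\widehat S(e^s\widehat u')}-\sqrt{ze^{\widehat\theta s}}\Big|\le8\delta+\Gamma\sqrt{\pi_s},\qquad0\le s\le L. \tag{16}$$

Then

$$\big|\sqrt{\widetilde p'}-\sqrt z\big|\le C\Gamma\sqrt p. \tag{17}$$

If $\Gamma\sqrt p>\delta$, this follows from $\widetilde p'\in I_0$. Otherwise, let $s^*$ be the largest integer in $[0,L]$ with $\Gamma\sqrt{\pi_{s^*}}\le\delta$. Then $z\in I_0\cap\dots\cap I_{s^*}$, so $\widetilde p'\in I_{s^*}$. Consequently

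$$\big|\sqrt{\widetilde p'}-\sqrt z\big|\le18\delta e^{-\widehat\theta s^*/2}\le C\sqrt p\,\frac{\delta}{\sqrt{\pi_{s^*+1}}}.$$

The last fraction is at most $E$ if $s^*+1>L$, and at most $\Gamma$ otherwise. This proves (17).

Next, Proposition 3.1(i) applies to $J=\{e^su:-1\le s\le L+1\}$, on which $\beta\le2E$. It gives

$$\Big|\sqrt{\widehat S(e^su)}-\sqrt{\pi_s}\Big|\le8\delta+CE\sqrt{\pi_s},\qquad-1\le s\le L+1. \tag{18}$$

By Proposition 5.1, $e^{-\eta}u\le\widehat u\le e^\eta u$ with $\eta=CE\le1$. The point $\widehat u$ need not lie on the ray through $u$, but monotonicity gives

$$\widehat S(e^{s-\eta}u)\le\widehat S(e^s\widehat u)\le\widehat S(e^{s+\eta}u).$$

Together with (18), this proves (16) at $(x,y)$ with $z=p$ and $\Gamma=CE$. Hence $|\sqrt{\widetilde p}-\sqrt p|\le CE\sqrt p$.

The point $u$ is regular, so $p$ belongs to the interval (6) by Lemma 3.1. Thus $\widehat p$ lies between $\widetilde p$ and $p$, and $|\sqrt{\widehat p}-\sqrt p|\le2\delta$. This proves (7).

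Finally, let $x'\ge x$ and $y'\ge y$. Proposition 5.1 gives $\widehat u'\le eu$. By (18), condition (16) holds with $z=0$ and $\Gamma=C$, so $\widetilde p'\le Cp$. The lower endpoint of (6) is nonincreasing in each coordinate, so at $(x',y')$ it is at most $p$. Therefore $\widehat p(x',y')\le\widetilde p'\vee p\le Cp$. □

*Proof* [**Theorem 6.2**]**:**

(i) By (5) and (6), $\widehat F$ differs from the empirical distribution function by at most $10\delta+9\delta^2$. The latter has uniform error $O_{\mathbb P}(n^{-1/2})$.

(ii) By symmetry, assume $u_1\le u_2=t$. Put $L=\log(\tau_0/t)$. For $0<v\le t$, define

$$g_v=G(v/t,1),\qquad E_v=r_1(v)+r_2(t)+\varepsilon_0(L+1/g_v).$$

The function $E_v$ is continuous and nonincreasing, with $E_t\le c$ and $E_{0+}=\infty$. For $-2\le s\le L+2$,

$$\Big|\frac{S(e^sv,e^st)}{q(e^st)}-g_v\Big|\le\varepsilon_0,\qquad\Big|\log\frac{q(e^st)}{q(t)}-\theta s\Big|\le C\varepsilon_0(1+L).$$

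Hence, for a small constant $c_1\ge c$, the inequality $E_v\le c_1$ implies $S(v,t)\le2g_vq(t)$ and $E((v,t),L)\le CE_v$. Theorem 6.1 then applies at $(v,t)$.

Choose $v^*\le t$ with $E_{v^*}=c_1$, and put $v=u_1\vee v^*$. Use (7) if $u_1\ge v^*$, and the last assertion of Theorem 6.1 otherwise. In both cases,

$$|\widehat p-p|\le CS(v,t)E_v\le C\{vr_1(v)+tr_2(t)+q(t)\varepsilon_0(1+L)\}.$$

The same truncation, made where $r_1=c_1$, and Proposition 5.1 give $|\widehat u_1-u_1|\le Cv'r_1(v')$ for some $v'\le t$. Also $|\widehat u_2-u_2|\le Ctr_2(t)$. By (11), $vr_1(v)\le Ctr_1(t)$ for all $v\le t$. Add the three errors and use $1-F(x,y)\ge t$. □

*Proof* [**Theorem 6.3**]**:**

Constants may now depend on $K$. The condition $R\le c$ forces $\delta$ to be small. By (8), $q(\tau)\asymp\tau^\theta$ and $B(\tau)\le C\tau^{\rho_0}$ for small $\tau$. For a small constant $c'$, the levels $c'\tau^*(1)$, $c'\tau_1^*$, $c'\tau_2^*$ are therefore admissible. They satisfy $r_j(u_j)\le CR_j$ and $\varepsilon_0\asymp\tau^*(1)^{\rho_0}$. Moreover $p\asymp gt^\theta$.

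If $t\ge\tau^*(g)$, take $L=0$. Then $E(u,0)\le C(R+t^{\rho_0}g^{-\kappa})$ is small, and (7) gives the bound $C\delta/\sqrt p\le CR_3$.

If $t<\tau^*(g)$, take $L=\log(\tau^*(g)/t)$. In this case $R_3=\tau^*(g)^{\rho_0}g^{-\kappa}\le c$. By (8), the last two terms of $E(u,L)$ are at most $CR_3$. Finally,

$$\varepsilon_0L\le CR_4+C\varepsilon_0\log(1/g)\le C(R_4+R_3),$$

because $R_3\asymp\varepsilon_0g^{-(\rho_0+\kappa\theta)/(2\rho_0+\theta)}$. Apply (7). □

*Proof* [**Theorem 6.4**]**:**

By symmetry, assume $u=(dt,t)$. Write $\rho=\rho_0$, $T=g^{\kappa/\rho}$ and $\bar\tau=\tau^*(1)$. The terms $R_1,\dots,R_4$ are computed from the given values. For each term we construct an alternative to one distribution $F^0$.

*Step 1: completing a corner to a copula.* Let $f>0$ be a function on $(0,\frac12]^2$ whose marginal densities $m_1,m_2$ are at most $\frac12$. Extend it by

- $2(1-m_1(w_1))$ on $(0,\frac12]\times(\frac12,1]$,
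- $2(1-m_2(w_2))$ on $(\frac12,1]\times(0,\frac12]$,
- $4\int f$ on $(\frac12,1]^2$.

The result is a copula density $\mathsf c_f$. If $0\le\eta<1$ is a function on the corner, the Cauchy–Schwarz inequality on each added piece gives

$$\chi^2(\mathsf c_{(1-\eta)f},\mathsf c_f):=\int\frac{(\mathsf c_{(1-\eta)f}-\mathsf c_f)^2}{\mathsf c_f}\le4\int\eta^2f. \tag{19}$$

*Step 2: a family of corners.* Let $H_d(w)=(d/w_1+1/w_2)^{-\theta}$, with density

$$\varphi_d(w)=\theta(\theta+1)\,d\,(w_1w_2)^{-2}(d/w_1+1/w_2)^{-\theta-2}.$$

Then $H_d\le w_2^\theta$, $\partial_1H_d\le\theta w_2^{\theta-1}/d$ and $\partial_2H_d\le\theta w_2^{\theta-1}$.

Put $\tau=t\vee\tau^*(g)$ and $\alpha=1/(8M^2)$. For $0\le e_1\le\frac12\wedge(\tau/T)^\rho$ and $0\le e_2\le\bar\tau^\rho$, define

$$f_{e_1,e_2}=\alpha\,\omega\,(\varphi_1+g\,\xi\,\psi\,\varphi_d),$$

where

$$\psi(w)=(1\wedge T/w_2)^\theta,\qquad\xi(w)=1-e_11_{\{w_2\le\tau\}},\qquad\omega(w)=(1\wedge|w|/\bar\tau)^{e_2}.$$

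Integration by parts gives $\int\psi\varphi_d\,dw_2\le\theta^2T^{\theta-1}/d$, and $gT^{\theta-1}\le d$ by (10). Both marginal densities are therefore at most $\alpha(\theta+\theta^2)\le\frac14$, so Step 1 applies.

We check the second condition in (8). Put $\omega^\circ(w)=(|w|/\bar\tau)^{e_2}$ and

$$f_d^\circ=\alpha\omega^\circ g(1-e_1)\varphi_d,\qquad f^\circ=\alpha\omega^\circ\varphi_1+f_d^\circ.$$

Their integrals $S_d^\circ(w)$ and $S^\circ(w)$ over $[0,w]$ are homogeneous of order $\theta'=\theta+e_2$. Since $1\le\bar\tau^{-e_2}\le C$, we can write $S^\circ=aG$ with $a\asymp1$ and $G$ a tail function of order $\theta'$. The restrictions on $e_1$ and $e_2$ give

$$|\xi\psi-(1-e_1)|\le2(|w|/T)^\rho,\qquad|\omega/\omega^\circ-1|\le e_2\log_+(|w|/\bar\tau)\le|w|^\rho/\rho.$$

Hence $|f_{e_1,e_2}-f^\circ|\le C|w|^\rho(f^\circ+g^{-\kappa}f_d^\circ)$. After integration,

$$|S-S^\circ|\le C|w|^\rho(S^\circ+g^{-\kappa}S_d^\circ).$$

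Since $S_d^\circ(w)\le Cg|w|^{\theta'}$, we have

$$\frac{S_d^\circ(w)}{S^\circ(w)}\le1\wedge\frac{Cg}{G(w/|w|)}\le C\Big(\frac{g}{G(w/|w|)}\Big)^\kappa.$$

This proves the condition. Moreover $G(d,1)\asymp g$. The upper bound uses $H_1(d,1)\le d^\theta\le g$. The lower bound holds because $\varphi_d$ gives mass $2^{-\theta}-3^{-\theta}$ to $[0,d]\times[\frac12,1]$.

Let $F^0$ be the law of $(h_{\gamma_1}(-\log U_1),h_{\gamma_2}(-\log U_2))$, where $U$ has density $\mathsf c=\mathsf c_{f_{0,0}}$. Its margins satisfy $A_j\equiv0$. Let $(x,y)$ have marginal tail probabilities $u_1,u_2$ under $F^0$. The corresponding joint probability is

$$p_0=\alpha\{H_1(u)+gH_d(u)\},\qquad H_1(u)\le gt^\theta,\qquad H_d(u)=(t/2)^\theta. \tag{20}$$

In particular, the second summand is at least a fixed fraction of $p_0$.

Below, $c_1$ is a small constant, and the constants $c,C$ do not depend on it. We write $p_1$ for the joint probability under the alternative.

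*Step 3: the term $R_3$.* Keep the margins, and take $e_1=c_1(1\wedge R_3)$ and $e_2=0$. This is allowed because $\tau\ge\tau^*(g)$ implies $R_3\le(\tau/T)^\rho$. By (20), $\log(p_0/p_1)\ge ce_1$. By (19),

$$\chi^2\le Ce_1^2g\tau^\theta\le Cc_1^2\delta^2.$$

*Step 4: the term $R_4$.* We may assume $t<\bar\tau$. Keep the margins, and take $e_1=0$ and $e_2=c_1\min\{\bar\tau^\rho,1/\log(\bar\tau/t)\}$. Then

$$\log(p_0/p_1)\ge e_2\log(\bar\tau/t)=c_1(1\wedge R_4).$$

The mass of $f_{0,0}$ on $\{|w|\le r\}$ is at most $2\alpha r^\theta$. So (19) gives

$$\chi^2\le4e_2^2\int\log_+^2(\bar\tau/|w|)\,f_{0,0}\le Ce_2^2\bar\tau^\theta\le Cc_1^2\delta^2.$$

*Step 5: the terms $R_1$ and $R_2$.* Keep the copula and change margin $j$. Put $\gamma=\gamma_j$ and

$$v=u_j\vee\tau_j^*,\qquad z_0=\log\frac1{ev},\qquad s_0=\log\frac{ev}{u_j},\qquad\varepsilon=c_1\min\Big\{\frac{\delta}{\sqrt v},\frac1{W_\gamma(s_0)}\Big\}.$$

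Then $ev\le\frac12$ and $s_0\ge1$. Leave $Q_j=h_\gamma$ unchanged below $z_0$, and set

$$Q_j(z_0+s)=h_\gamma(z_0)+e^{\gamma z_0}h_{\gamma+\varepsilon}(s),\qquad s\ge0.$$

The function $\log Q_j'$ is continuous, with slopes $\gamma$ and $\gamma+\varepsilon$. Relative to the index $\gamma+\varepsilon$, the bias $A_j$ vanishes up to level $ev$ and is at most $C\varepsilon\le Cv^{\rho_j}$ at all levels. So (8) holds.

Since $\varepsilon s_0\le C$, we have $h_{\gamma+\varepsilon}(s_0)-h_\gamma(s_0)\asymp\varepsilon e^{\gamma s_0}W_\gamma(s_0)$. Also $h_{\gamma+\varepsilon}'\asymp e^{\gamma s_0}$ on $[s_0-1,s_0]$. The marginal probability at the target therefore becomes $u_je^\Delta$, where

$$\Delta\asymp\varepsilon W_\gamma(s_0)\asymp c_1(1\wedge R_j),\qquad\Delta\le1.$$

As $et\le T/2$, the first formula in (20) remains valid at the new point. Its first summand increases, and its second is multiplied by $(2/(1+e^{-\Delta}))^\theta$. Hence $\log(p_1/p_0)\ge cc_1(1\wedge R_j)$.

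It remains to bound the distance between the two laws. We write the argument for $j=1$; it is the same for $j=2$. The laws agree on $\{X\le h_\gamma(z_0)\}$, whose complement has probability $ev$. Given the complement, the rescaled excess and $U_2$ have density

$$k_{\gamma'}(x',w_2)=e^{-(1+\gamma')s}\,\mathsf c(ve^{1-s},w_2),\qquad s=h_{\gamma'}^{-1}(x'),$$

with $\gamma'=\gamma$ or $\gamma'=\gamma+\varepsilon$.

The functions $\log\varphi_d$ and $\log\psi$ are $C$-Lipschitz in $(\log w_1,\log w_2)$, uniformly in $d$ and $T$. The same is then true of $\log f_{0,0}$, $\log m_i$ and $\log(1-m_i)$. Thus $\log\mathsf c$ is $C$-Lipschitz in $\log w_1$ on $\{w_1\le\frac12\}$. Since $\partial s/\partial\gamma'=1-W_{\gamma'}(s)$, we obtain

$$|\partial_{\gamma'}\log k_{\gamma'}|\le CW_{\gamma'}(s).$$

Under $k_{\gamma'}$ the variable $s$ is standard exponential. The second moment of this bound is at most $C$, because $\gamma'\ge-\frac12+\frac1M$.

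For fixed $(x',w_2)$, the map $\gamma'\mapsto\sqrt{k_{\gamma'}}$ is locally Lipschitz where it is positive. It tends to zero as $x'$ leaves the support, because $\mathsf c(\cdot,w_2)$ is bounded. We may therefore integrate its derivative over $[\gamma,\gamma+\varepsilon]$. The Cauchy–Schwarz inequality gives $\int(\sqrt{k_{\gamma+\varepsilon}}-\sqrt{k_\gamma})^2\le C\varepsilon^2$. The squared Hellinger distance between the two laws is thus at most $Cv\varepsilon^2\le Cc_1^2\delta^2$.

*Step 6: conclusion.* Let $F^1$ be the alternative for the largest of $R_1,\dots,R_4$. The squared Hellinger distance $\mathsf H^2=\int(\sqrt{dF^0}-\sqrt{dF^1})^2$ never exceeds $\chi^2$. We can therefore fix $c_1$ so that

$$\mathsf H^2\le\ell/(8n),\qquad|\log(p_1/p_0)|\ge c(1\wedge R).$$

By Le Cam's inequality (Tsybakov, 2009, Section 2.4), the two error probabilities of any test based on $n$ observations have sum at least

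$$\tfrac12(1-\mathsf H^2/2)^{2n}\ge\tfrac12e^{-\ell/4}.$$

Apply this to the test that selects the $\log p_i$ nearest to $\log\check p$. This proves the theorem with $R$ in place of $R_F$.

Finally, we check that $R_F\le CR$ for $F=F^0,F^1$ when $R\le1$; the case $R>1$ is immediate. The values $u_1,u_2,g$ change by bounded factors, and increasing $\gamma_j$ decreases $W_{\gamma_j}$. By (9), $g\ge\delta^2$. In Step 4 we thus have $e_2\log(1/(\delta gt))\le C$, so replacing $\theta$ by $\theta+e_2$ changes each power in $R$ by a bounded factor. The logarithm in $R_4$ changes by at most $C$, and only if $t\le C\bar\tau$. In that case $\bar\tau^\rho\le CR_3$ by (9), so this change is absorbed by $R_3$. □

*Proof* [**Proposition 6.1**]**:**

Use the preceding construction with $\gamma_1=\gamma_2=1$, $d=g=1$, $t=1/n$ and any fixed $\theta\in[1,M-1]$. Then $F^0$ does not depend on $\rho$. For $\rho\in[1,2]$, let $F_\rho$ be the alternative of Step 4. For large $n$ it has $e_2=c_1\delta^{2\rho/(2\rho+\theta)}$ and $\bar\tau\ge n^{-1/3}$. By homogeneity,

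$$\Delta_\rho:=\log(p_0/p_\rho)=e_2\log(n\bar\tau)+\log(1+e_2/\theta)\asymp e_2\log n.$$

Since $R_1+R_2\le C\delta^{6/7}\log n$ and $2\rho/(2\rho+\theta)\le4/5$, we have $\Delta_\rho\ge cc_1R_{F_\rho}$.

The map $\rho\mapsto\Delta_\rho$ is continuous, and $\Delta_1/\Delta_2\ge n^c$. We can therefore select $m\ge c\log n$ values of $\rho$ for which the intervals $(\Delta_\rho/2,3\Delta_\rho/2)$ are disjoint. The corresponding events

$$\mathcal B_\rho=\{|\log(\check p_n/p_\rho)|<\Delta_\rho/2\}$$

are disjoint, so one of them has probability at most $1/m$ under $F^0$. For that value of $\rho$, the Cauchy–Schwarz inequality and Step 4 give

$$\mathbb P_{F_\rho}[\mathcal B_\rho]^2\le(1+\chi^2)^n/m\le e^{Cc_1^2\ell}/m.$$

With $\ell=3\log\log n$ and $c_1$ small, the right-hand side tends to zero. □
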